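\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\AVI}{\mathrm{AVI}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\def\t{^\top}

\begin{document}

\title{The Optimal Dimension for Reducing Affine Variational Inequalities by Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the matrix of an affine variational inequality (AVI) can be compressed by linear maps. For an AVI in $\Real^n$ over a polytope with $\eta$ vertices, a corrected form of the random projection method of Prabhakar and Kulkarni gives an AVI of dimension $O(\sqrt{n\ln\eta}/\epsilon)$, every solution of which lifts to an $\epsilon$-solution of the original. Our main result is a matching lower bound. When $\eta$ is at least a fixed power of $n$, any algorithm needs $\Omega(n\min\{n,\epsilon^{-2}\ln\eta\})$ linear measurements of the matrix, even if it chooses them adaptively and has unlimited computing power. It follows that the number of products with the matrix and its transpose needed to solve an AVI is $\Theta(\min\{n,\epsilon^{-2}\ln\eta\})$. We also show that AVIs over a box need $\Omega(n)$ such products at constant accuracy. For monotone or symmetric problems, by contrast, the number of products does not grow with the dimension.
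\end{abstract}

\section{Introduction}
In a large equilibrium model, most of the data sits in the matrix that records how the variables act on one another. When a rough answer is enough, it is natural to compress this matrix and solve a smaller model. The Johnson--Lindenstrauss (JL) lemma~\cite{jl} suggests that the compression could be drastic, since it preserves the geometry of $\eta$ points in dimension $O(\epsilon^{-2}\ln\eta)$.

Prabhakar and Kulkarni~\cite{pk} proposed this approach for affine variational inequalities over a polytope with $\eta$ vertices, with no monotonicity assumption. They replace the $n\times n$ matrix $M$ by $R\t MR$, where $R$ is a random $n\times k$ matrix and $k$ is of order $\epsilon^{-2}\ln\eta$. Their guarantee presumes that the reduced solution has a preimage that does not depend on $R$. It also contains an error term proportional to $n/k$, which is not small for any $k\le n$. So their work leaves open which dimension is really needed. It also raises the question of whether the dependence on $\eta$ can be avoided, since $\ln\eta$ is of order $n$ even for a box.

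This paper answers both questions. The right dimension is
\[
k=\Theta\big(\min\{n,\ \sqrt{n\ln\eta}/\epsilon\}\big).
\]
It is attained by rescaling the reduced matrix of~\cite{pk}, subtracting a multiple of the identity, and changing the recovery step. The main work is to prove that nothing does better. The lower bound allows the $k^2$ entries of the reduced matrix to be arbitrary linear functionals of $M$, each chosen after seeing the previous values, and it allows any recovery procedure. For a box we prove that projections, adaptive or not, must have dimension $\Omega(n)$.

The hard instances contain a long path whose end must be found. Ordinarily, linear measurements defeat such a construction, because a single measurement can involve all the edges at once. We prevent this by encoding the vertices as nearly orthogonal vectors and adding a Gaussian matrix to the matrix of the path. The Gaussian matrix is almost invisible on the feasible region, so the solutions stay at the end of the path. It is large in spectral norm, however, and it hides each edge until the algorithm has spent many measurements on the preceding vertex.

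The rest of this section gives background and defines the problem. Section~\ref{sec:random} collects two facts about Gaussian matrices. Section~\ref{sec:alg} states the algorithm and the results, and Section~\ref{sec:correct} proves correctness. The lower bounds are proved in Sections~\ref{sec:opt} and~\ref{sec:box}. Sections~\ref{sec:remarks} and~\ref{sec:concl} contain remarks and conclusions.

\subsection{Background}
AVIs include the optimality conditions of quadratic programs and the equilibrium conditions of polymatrix and Cournot games~\cite{fp}. Random projections have been analyzed for linear and quadratic programs~\cite{vpl,dlpv,dx}. Fuji, Poirion and Takeda~\cite{fpt} showed that a randomly projected symmetric matrix concentrates around a multiple of the identity determined by its trace. This is the term we subtract. Larsen and Nelson~\cite{ln} proved that the JL lemma is optimal. That does not bound algorithms for AVIs, which need not preserve distances.

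For nonlinear maps, exponential query lower bounds go back to Hirsch, Papadimitriou and Vavasis~\cite{hpv}; see also~\cite{rub,bcch}. They do not apply to an affine map, which is determined by $n+1$ values. AVIs over $\ell_p$ balls with $p\ne2$ are PPAD-complete at inverse-polynomial accuracy~\cite{apy}, but this concerns computation with the whole matrix in hand.

Lower bounds on matrix-vector products are known for monotone problems, including saddle points, matrix games and regression~\cite{ox,wf,bhsw}. At constant accuracy in the Euclidean normalization, such bounds cannot grow with $n$, because $O(1/\epsilon)$ products solve a monotone AVI~\cite{nem}. Likewise, projected gradient descent solves a symmetric AVI with $O(1/\epsilon^2)$ products. The closest results for non-monotone affine problems are the communication lower bounds for approximate Nash equilibria~\cite{br,gr}, which reach $n^{2-o(1)}$. These normalize the entries of the matrix, and its spectral norm may be of order $n$. Under a spectral normalization, Theorem~\ref{thm:upper} below solves problems over a simplex with $O(n\ln n)$ measurements. We know of no earlier lower bound for AVIs that grows with $n$ at constant accuracy in this normalization and allows products with both $M$ and $M\t$.

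Our proofs borrow several ideas. Maps that force an algorithm to follow a path come from~\cite{hpv} and from Lin and Sternfeld~\cite{ls}. We turn such a map into an equilibrium problem by quadratic imitation, as in~\cite{rub,br}, and use Maurey's sparse nets, as in~\cite{barman}. Truncated likelihood ratios were used for adaptive queries to a spiked matrix by Simchowitz, El Alaoui and Recht~\cite{ser}; see~\cite{kw} for general linear measurements. For the box we store the path in a sparse associative memory in the style of~\cite{wbl}, and compare the algorithm with a scalar Gaussian channel in the spirit of~\cite{cmw}.

\subsection{Problem definition}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a polytope $K\subseteq\Real^n$, the problem $\AVI(K,M,q)$ asks for a point $x\in K$ at which
\[
\gap(x):=\max_{y\in K}\ (x-y)\t(Mx+q)
\]
is zero. A point $x\in K$ with $\gap(x)\le\epsilon$ is an \emph{$\epsilon$-solution}. An instance is \emph{normalized} if $K$ lies in the unit ball, $\norm M\le1$ and $\norm q\le1$.

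An algorithm knows $K$ and $q$, and learns about $M$ in one of two ways.
\begin{enumerate}
\item A \emph{measurement} returns the exact value $\ip WM=\tr(W\t M)$ for a matrix $W$ of its choice.
\item A \emph{product} returns $Mu$ or $M\t u$ for a vector $u$ of its choice.
\end{enumerate}
A product can be simulated by $n$ measurements. Algorithms may be adaptive and randomized, and computation is free. They must return an $\epsilon$-solution with probability at least $2/3$ on every normalized instance under consideration. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

\section{Random Projections}\label{sec:random}
We use the inequalities of Hoeffding, Bernstein, Hanson--Wright and Talagrand, and the usual bounds on singular values of random matrices, in the forms given in~\cite{ver}.

\subsection{Preserving bilinear forms}
Let $R\in\Real^{n\times k}$ have independent $N(0,1/k)$ entries, and define
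\begin{equation}\label{eq:mtilde}
\widetilde M=R\t MR-\frac{\tr M}{k}\,I_k.
\end{equation}

\begin{lemma}\label{lem:bilinear}
Let $\norm x,\norm y,\norm M\le1$ and $1\le t\le k\le n$. Put $u=R\t x$ and $v=R\t y$. With probability at least $1-8e^{-t}$,
\[
|v\t u-y\t x|\le C\sqrt{t/k},\qquad |v\t\widetilde Mu-y\t Mx|\le C\sqrt{nt}/k.
\]
\end{lemma}
\begin{proof}
Let $P$ project onto the span of $x$ and $y$, and let $P'=I-P$. The matrices $PR$ and $P'R$ are independent, and $u,v$ depend only on $PR$. With probability at least $1-2e^{-t}$ we have $\norm{PRR\t P-P}\le C\sqrt{t/k}$. This gives the first bound. It also gives $\norm u,\norm v\le C$, and shows that $PRu$ and $PRv$ are within $C\sqrt{t/k}$ of $x$ and $y$.

Condition on such a value of $PR$, and expand $\ip{Rv}{MRu}$ using $R=PR+P'R$. The term $\ip{PRv}{MPRu}$ is within $C\sqrt{t/k}$ of $y\t Mx$. The two mixed terms are centered Gaussians of variance at most $C/k$.

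The last term, $\ip{P'Rv}{MP'Ru}$, is a quadratic form in Gaussians of variance $1/k$. Its coefficient matrix $(P'MP')\otimes(vu\t)$ has spectral norm at most $C$ and Frobenius norm at most $C\sqrt n$. Its mean is $v\t u\,\tr(P'MP')/k$. By Hanson--Wright, it is within $C(\sqrt{nt}+t)/k$ of this mean with probability at least $1-2e^{-t}$. Finally, $|\tr M-\tr(P'MP')|\le2$. Since $t\le k\le n$, each error is at most $C\sqrt{nt}/k$.
\end{proof}

\subsection{Adaptive measurements of a Gaussian matrix}
Let $G\in\Real^{d\times d}$ have independent $N(0,1/d)$ entries. Suppose that orthonormal matrices $W_1,W_2,\dots$ are chosen one at a time, each on the basis of the earlier values $\ip{W_r}G$ and of information independent of $G$. By rotation invariance, these values are independent $N(0,1/d)$ variables. We compare experiments of this kind by the following standard change of measure.

\begin{lemma}\label{lem:change}
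Let $\omega$ be a random parameter and let $g_1,\dots,g_t$ be independent $N(0,I/d)$ vectors, independent of $\omega$. Suppose that one observes $y_r=m_r+g_r$ under $\mathbb P$, and $y_r=m_r'+g_r$ under $\mathbb Q$, where $m_r,m_r'$ are functions of $\omega,y_1,\dots,y_{r-1}$. Let $\mathcal B$ be an event determined by $\omega,y_1,\dots,y_t$ on which $\sum_r\norm{m_r-m_r'}^2\le s$. Then
\[
\mathbb P(\mathcal B)\le\big(e^{ds}\,\mathbb Q(\mathcal B)\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $\Delta_r=m_r-m_r'$. The likelihood ratio is
$\Lambda=\exp\big(d\sum_r\ip{\Delta_r}{y_r-m_r'}-\frac d2\sum_r\norm{\Delta_r}^2\big)$.
Integrating one observation at a time shows that $\Lambda^2\exp(-d\sum_r\norm{\Delta_r}^2)$ has mean $1$ under $\mathbb Q$. Hence $\Ebb_{\mathbb Q}[\Lambda^21_{\mathcal B}]\le e^{ds}$. Now apply Cauchy--Schwarz to $\Ebb_{\mathbb Q}[\Lambda1_{\mathcal B}]$.
\end{proof}

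\section{Algorithm}\label{sec:alg}

\subsection*{Algorithm A}
\begin{enumerate}
\item \textbf{Input:} a normalized $\AVI(K,M,q)$, where $K$ has at most $\eta$ vertices, and $\epsilon,\delta\in(0,1)$.
\item Set $t=\ln(10\eta^2/\delta)$ and $k=\lceil C\sqrt{nt}/\epsilon\rceil$. If $k\ge n$, solve the given problem directly.
\item Draw $R$. Form $\widetilde K=R\t K$, $\widetilde q=R\t q$, and $\widetilde M$ as in~\eqref{eq:mtilde}.
\item Find a solution $\widetilde x$ of $\AVI(\widetilde K,\widetilde M,\widetilde q)$.
\item \textbf{Output:} any $x\in K$ with $R\t x=\widetilde x$, found by linear programming.
\end{enumerate}

\begin{theorem}\label{thm:upper}
With probability at least $1-\delta$ over $R$, every possible output of Algorithm~A is an $\epsilon$-solution. An $\epsilon$-solution can also be found, with the same probability, from $O(\epsilon^{-2}\ln(2\eta/\delta))$ nonadaptive products.
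\end{theorem}

Algorithm~A makes $\min\{k,n\}^2$ nonadaptive measurements. Our main theorem says that this is optimal.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\epsilon_0>0$ with the following property. For all $n\ge C$, $\eta\ge n^C$ and $0<\epsilon\le\epsilon_0$, there are a polytope $K$ in the unit ball of $\Real^n$ with at most $\eta$ vertices, and a vector $q$ with $\norm q\le1$, such that every algorithm that finds $\epsilon$-solutions of $\AVI(K,M,q)$ for all $\norm M\le1$ needs at least
\[
c\,n\min\{n,\ \epsilon^{-2}\ln\eta\}
\]
measurements.
\end{theorem}

\begin{corollary}\label{cor:main}
In the range of Theorem~\ref{thm:main}, the following hold for the class of normalized AVIs with at most $\eta$ vertices.
\begin{enumerate}
\item The least $k$ such that an $\epsilon$-solution can be recovered from $K$, $q$ and a $k\times k$ matrix of measurements of $M$ is $\Theta(\min\{n,\sqrt{n\ln\eta}/\epsilon\})$.
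\item The number of products needed to find an $\epsilon$-solution is $\Theta(\min\{n,\epsilon^{-2}\ln\eta\})$.
\end{enumerate}
In both cases adaptivity saves at most a constant factor.
\end{corollary}

The polytope in Theorem~\ref{thm:main} is built for the purpose. The next result shows that the obstruction is present for the most familiar feasible region.

\begin{theorem}\label{thm:box}
There are absolute constants $c,\epsilon_0>0$ such that, for all large $n$, every algorithm that finds $\epsilon_0$-solutions of normalized AVIs over the box $[0,n^{-1/2}]^n$ needs at least $cn$ products.
\end{theorem}

\section{Correctness of the Algorithm}\label{sec:correct}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume $k<n$. Then $k\ge\sqrt{nt}$ implies $t\le k$. The set $\widetilde K$ is a polytope, so the reduced problem has a solution~\cite{fp}. Step~5 is feasible by the definition of $\widetilde K$.

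Apply the second bound of Lemma~\ref{lem:bilinear} to all pairs of vertices of $K$. Apply the first bound, which fails with probability at most $2e^{-t}$, to each vertex paired with $q$. The total failure probability is at most $10\eta^2e^{-t}=\delta$. The errors are linear in each argument, so the bounds extend from the vertices to all of $K$. Hence
\[
\big|(x-y)\t(Mx+q)-(R\t x-R\t y)\t(\widetilde MR\t x+\widetilde q)\big|\le C\sqrt{nt}/k\le\epsilon
\]
for all $x,y\in K$ simultaneously. If $R\t x$ solves the reduced problem, the second term on the left is nonpositive, and so $\gap(x)\le\epsilon$.

For the last claim, take $k=\lceil Ct/\epsilon^2\rceil$, which we may again assume is less than $n$. Compute $M\t R$ and solve $\AVI(K,RR\t M,RR\t q)$. The same argument applies, using the first bound of Lemma~\ref{lem:bilinear} for the pairs $y$, $(Mx+q)/2$ with $x,y$ vertices.
\end{proof}

\section{Optimality of the Algorithm}\label{sec:opt}
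The proof of Theorem~\ref{thm:main} has three parts. We express the end of a path as a fixed point, encode that fixed point problem as an AVI, and bound what measurements reveal about the path.

\subsection{Problem reformulation}\label{sec:path}
Let $\mathcal I$ be a finite set containing $0$, and let $\pi_0=0,\pi_1,\dots,\pi_N$ be distinct elements of it, with $N\ge2$. Define the shift on $\Real^{\mathcal I}$ by $S=\sum_{j=1}^Ne_{\pi_j}e_{\pi_{j-1}}\t$. Let $\gamma:[0,N]\to\Real^{\mathcal I}$ be the piecewise linear curve with $\gamma(j)=e_{\pi_j}$. Write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$.

We define a map $\Phi$ that does not depend on the path. Fix a small absolute constant $r>0$. Let $s(D)$ equal $1$ for $D\le r$ and $-1$ for $D\ge2r$. Let $\chi(D)$ equal $1$ for $D\le2r$ and $0$ for $D\ge3r$. Both are linear in between. For a triple of vectors $p=(a,a^+,a^-)$, put
\begin{equation}\label{eq:phi}
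\begin{aligned}
D&=1-\norm{a^+}^2-2\ip a{a^+},\qquad s=s(D),\qquad\chi=\chi(D),\\
y&=(1-|s|)\,a+s_+\,a^++s_-\,\big(a^-+\ip a{e_0}e_0\big),\\
z&=(y-\tfrac13\one)_+,\qquad w=\frac{\chi z}{\max\{\norm z_1,1/40\}},\qquad
\Phi(p)=w+(1-\norm w_1)e_0.
\end{aligned}
\end{equation}
The value $\Phi(p)$ is a probability vector. The vector $z$ has at most $9\norm y^2$ nonzero entries, so $\norm z_1$ is Lipschitz in $y$ on bounded sets. Thus, on any ball about the origin, the Lipschitz constant of $\Phi$ and the support size of its values are bounded independently of $\mathcal I$. Let $L$ be such a Lipschitz constant for the ball of radius $2$, and set
\[
T(x)=(x,Sx,S\t x),\qquad f=\Phi\circ T,\qquad\delta_0=\min\{1/10,\ 1/(6L)\}.
\]
The map $f$ moves points on the path forward, moves points slightly off the path backward, and sends distant points to the start.

\begin{lemma}\label{lem:path}
If $x$ is a probability vector with $\norm{x-f(x)}\le\delta_0$, then $x(\pi_{N-1})\ge1/3$ or $x(\pi_N)\ge1/3$.
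\end{lemma}
\begin{proof}
\emph{Points with small $D$.} At the triple $T(x)$, the number $1-D$ is the probability that two independent samples from $x$ are either adjacent on the path, or both equal to the same $\pi_j$ with $j<N$. Suppose $D\le3r$. Conditioning on one sample shows that $x$ has mass at least $1-3r$ on at most three consecutive vertices. If there are three, the product of the two outer weights is at most $3r/2$. Also $x(\pi_N)^2\le3r$. We can therefore fix $r$ so that
\begin{equation}\label{eq:near}
\norm{x-\gamma(\tau)}_1\le1/100\quad\text{for some }\tau\in[0,N-1].
\end{equation}

The matrices $S$ and $S\t+e_0e_0\t$ do not increase $\ell_1$ norms. They map $\gamma(\tau)$ to $\gamma(\tau+1)$ and $\gamma((\tau-1)_+)$. So $y$ is within $1/100$ in $\ell_1$ of
\[
y^*=(1-|s|)\gamma(\tau)+s_+\gamma(\tau+1)+s_-\gamma((\tau-1)_+).
\]
This probability vector is supported on at most three consecutive vertices. If there are three, the outer weights have product $u(1-u)|s|(1-|s|)\le1/16$, where $u$ is the fractional part of $\tau$. One of them is then at most $1/4$. In all cases some weight is at least $3/8$. Hence $z$ is supported on at most two consecutive vertices, and $\norm z_1\ge\frac38-\frac13-\frac1{100}>\frac1{40}$. It follows that
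\begin{equation}\label{eq:form}
f(x)=\chi\,z/\norm z_1+(1-\chi)e_0,\qquad\text{with }z/\norm z_1\text{ on the curve }\gamma.
\end{equation}

\emph{Points on the curve.} Let $x=\gamma(\tau)$ with $\tau\le N-1$. Then $D=0$ and $y=\gamma(\tau+1)$. So $f(x)$ is supported on vertices $\pi_j$ with $j>\tau+1/3$. But $x$ has weight at least $1/3$ at $j=\lfloor\tau+1/3\rfloor$. Therefore
\begin{equation}\label{eq:moves}
\norm{f(\gamma(\tau))-\gamma(\tau)}\ge1/3\qquad(0\le\tau\le N-1).
\end{equation}

\emph{Approximate fixed points.} Let $\norm{x-f(x)}\le\delta_0$. We claim that $f(x)$ lies on $\gamma$. For $D\le2r$ this is~\eqref{eq:form}, and for $D\ge3r$ we have $f(x)=e_0$. In the remaining case $s=-1$. With $\tau$ as in~\eqref{eq:near}, the vector $z$ is then supported on vertices $\pi_j$ with $j<(\tau-1)_++3/4$. If $\tau\le1$, this gives $f(x)=e_0$. If $\tau>1$, then $f(x)$ vanishes at the vertex with $j=\lceil\tau-1/4\rceil$. There $x$ has weight at least $\frac14-\frac1{100}>\delta_0$, which is impossible. This proves the claim.

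Write $f(x)=\gamma(\tau')$. Since $\norm{f(f(x))-f(x)}\le\sqrt3L\delta_0<1/3$, inequality~\eqref{eq:moves} forces $\tau'>N-1$. So $f(x)$ has weight at least $1/2$ on one of the last two vertices, and the lemma follows.
\end{proof}

\subsection{Construction of the hard instances}
Let $d$ be large, let $\lambda\le1/32$, and let $J$ be an integer with
\begin{equation}\label{eq:J}
d^{20}\le J\le\exp(c_1\lambda^2d),
\end{equation}
where $c_1\le1$ is a small absolute constant. Take $\mathcal I=\{0,\dots,J\}$ and $N=d$. A \emph{codebook} is a matrix $\Psi$ with columns $\psi_0,\dots,\psi_J\in\{\pm d^{-1/2}\}^d$. It is known to the algorithm.

Draw $\pi_1,\dots,\pi_N$ independently and uniformly from $\{1,\dots,J\}$. Put $c_i=\psi_{\pi_i}$ and $\Gamma=[c_0,\dots,c_N]$. With an independent $G$ as in Section~\ref{sec:random}, the unknown matrix is
\begin{equation}\label{eq:H}
H=G+\lambda\sum_{i=1}^Nc_ic_{i-1}\t.
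\end{equation}

\begin{lemma}\label{lem:code}
Fix $\zeta>0$ and take the constant in~\eqref{eq:J} small enough. There is a codebook with the following properties.
\begin{enumerate}
\item[(a)] If $0\preceq Q\preceq I$ and $u\ge\max\{\tr Q,2\ln J\}$, then the fraction of $j\in\{1,\dots,J\}$ with $\psi_j\t Q\psi_j>4u/d$ is at most $Cd/\sqrt J$.
\item[(b)] The following event $\mathcal E$ has probability $1-o(1)$ as $d\to\infty$: the $\pi_i$ are distinct, $\norm\Gamma\le3$, $\norm H\le4$, and all entries of $\Psi\t\Psi-I$ and $\lambda^{-1}\Psi\t H\Psi-S$ are at most $\zeta$ in absolute value.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the signs in $\Psi$ independently and uniformly. For a random sign vector $\xi$, Gaussian linearization gives
$\Ebb e^{\xi\t Q\xi/4}\le\det(I-Q/2)^{-1/2}\le e^{\tr Q/2}$.
So one column satisfies the inequality in (a) with probability at most $e^{-u/2}\le1/J$. The sets in (a) are halfspaces in the variable $\psi\psi\t$, and form a class of VC dimension at most $d^2+1$. By the uniform law of large numbers~\cite[Section 8.3]{ver}, their frequencies are all within $Cd/\sqrt J$ of their probabilities, with probability at least $1/2$. This gives (a).

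We bound the probability of $\mathcal E$ with $\Psi$ random as well. The $\pi_i$ are distinct with probability $1-o(1)$; condition on their values. The two norm bounds are standard. Put $\mu=C\sqrt{\ln J/d}$. By a union bound, all entries of $\Psi\t\Psi-I$ and $\Psi\t G\Psi$ are at most $\mu$ in absolute value with probability $1-o(1)$.

It remains to consider $\sum_i\ip{\psi_j}{c_i}\ip{c_{i-1}}{\psi_l}$. At most four terms have $\pi_i$ or $\pi_{i-1}$ in $\{j,l\}$, and they sum to $S_{jl}+O(\mu)$. Condition on $\psi_j,\psi_l$ and split the other terms by the parity of $i$. Each group consists of independent centered variables of subexponential norm $O(1/d)$. By Bernstein's inequality their total is at most $\mu$ in absolute value, except with probability $J^{-3}$. Since $\mu/\lambda$ can be made as small as we wish by~\eqref{eq:J}, the event $\mathcal E$ has probability $1-o(1)$. Averaging gives a fixed codebook satisfying both (a) and (b).
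\end{proof}

Let $\Sigma=\{a\in\Real^{\mathcal I}:a\ge0,\ \norm a_1\le1\}$. Let $\mathcal N$ be the set of averages of $\ell$ vertices of $\Sigma$, with repetitions allowed. Sampling the vertices independently shows that each point of $\Sigma$ is within $\ell^{-1/2}$ of $\mathcal N$. For $p=(a,a^+,a^-)\in\mathcal N^3$, define
\[
Z(p)=\big(\Psi a,\ \Psi a^+,\ \Psi a^-,\ \Psi\Phi(p),\ \norm p^2\big)\in\Real^{4d+1}.
\]
Let $K_0$ be the convex hull of these points. It has at most $(J+2)^{3\ell}$ vertices, lies in the ball of radius $4$, and does not depend on $H$. On it we use the affine map
\[
F(Z_1,\dots,Z_5)=\big(-\lambda Z_4,\ -HZ_4,\ -H\t Z_4,\ 0,\ \lambda/2\big).
\]
On $\mathcal E$, the linear part of $F$ has norm at most $6$.

\begin{lemma}\label{lem:decode}
There are absolute constants $\zeta$ and $\ell$ with the following property. From any $Z\in K_0$ one can compute, without access to $H$, a list of at most three indices. On $\mathcal E$, if $Z$ has gap at most $\zeta\lambda$ for $(K_0,F)$, then the list contains $\pi_{N-1}$ or $\pi_N$.
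\end{lemma}
\begin{proof}
Write $Z=\Ebb Z(p)$ for some distribution on $\mathcal N^3$, and put $x=\Ebb\Phi(p)$. List the indices at which $x\ge1/3$.

We have $Z_4=\Psi x$. The entrywise bounds in $\mathcal E$ extend bilinearly to $\Sigma$. So, for every $p'\in\mathcal N^3$,
\[
\Big|\ip{F(Z)}{Z(p')}-\frac\lambda2\big(\norm{p'-T(x)}^2-\norm{T(x)}^2\big)\Big|\le3\zeta\lambda.
\]
Since $T(x)\in\Sigma^3$, some $p'$ has $\norm{p'-T(x)}^2\le3/\ell$. Comparing $Z$ with this $Z(p')$ gives $\Ebb\norm{p-T(x)}^2\le14\zeta+3/\ell$. Hence
\[
\norm{x-f(x)}\le L\,\Ebb\norm{p-T(x)}\le L\sqrt{14\zeta+3/\ell}.
\]
Choose $\zeta$ and $\ell$ to make this at most $\delta_0$, and apply Lemma~\ref{lem:path}.
\end{proof}

\subsection{What the measurements reveal}
Put
\[
h=\frac{\ln J}{512\lambda^2},\qquad\text{so that}\qquad2\ln J\le h\le d.
\]
We show that advancing along the path costs about $h$ measurements per vertex, and that no vertex can be skipped.

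\begin{lemma}\label{lem:hidden}
Suppose that an algorithm makes $m\le hd/5$ measurements of $H$ and outputs a list of at most three indices. The list contains $\pi_{N-1}$ or $\pi_N$ with probability $o(1)$.
\end{lemma}
\begin{proof}
Fix the internal randomness of the algorithm. By Gram--Schmidt we may assume that its queries $W_1,\dots,W_m$ are orthonormal. Define the effort spent up to time $t$ on an edge and on a vertex by
\[
\alpha_i(t)=\sum_{r\le t}(c_i\t W_rc_{i-1})^2,\qquad\beta_i(t)=\sum_{r\le t}\norm{W_rc_i}^2,
\]
with $\alpha_{N+1}=0$. Call $\alpha_i(t)$ \emph{small} if it is at most $16h/d$, and $\beta_i(t)$ \emph{small} if it is at most $4h$. Both are quadratic forms in $c_i$:
\begin{align*}
\alpha_i(t)&=c_i\t Qc_i,&Q&=\sum_{r\le t}(W_rc_{i-1})(W_rc_{i-1})\t,&\tr Q&=\beta_{i-1}(t),\\
\beta_i(t)/d&=c_i\t Q'c_i,&Q'&=\frac1d\sum_{r\le t}W_r\t W_r,&\tr Q'&=t/d\le h.
\end{align*}
Bessel's inequality gives $\sum_r(u\t W_rv)^2\le\norm u^2\norm v^2$ for all $u,v$. Hence $Q\preceq I$. Summing over a basis of vectors $u$ gives $Q'\preceq I$.

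For $1\le i\le N$ and $1\le t\le m$, let $\mathcal B_{i,t}$ be the event that $\alpha_i(t-1)$ and $\alpha_{i+1}(t-1)$ are small and that one of the following holds:
\begin{enumerate}
\item[(i)] $\beta_i(t)$ is not small;
\item[(ii)] $\beta_{i-1}(t)$ is small but $\alpha_i(t)$ is not.
\end{enumerate}
This event is determined by the path and the first $t-1$ answers.

Let $\mathbb Q_i$ be the experiment in which the terms of~\eqref{eq:H} with indices $i$ and $i+1$ are deleted. Under $\mathbb Q_i$, the index $\pi_i$ is independent of the other indices and of all answers. By Lemma~\ref{lem:code}(a), with $u=h$ and $u=4h$, we get $\mathbb Q_i(\mathcal B_{i,t})\le Cd/\sqrt J$. On $\mathcal B_{i,t}$, the deletion changes the means of the first $t-1$ answers by amounts whose squares sum to at most
\[
2\lambda^2\big(\alpha_i(t-1)+\alpha_{i+1}(t-1)\big)\le\frac{64\lambda^2h}d=\frac{\ln J}{8d}.
\]
Lemma~\ref{lem:change} gives $\mathbb P(\mathcal B_{i,t})\le Cd^{1/2}J^{-3/16}$. There are at most $d^3$ pairs $(i,t)$, and $J\ge d^{20}$. So with probability $1-o(1)$ none of these events occurs, and $\mathcal E$ holds. Assume this.

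We have
\[
\sum_i\beta_i(m)=\sum_r\norm{W_r\Gamma}_F^2\le9m<2hd.
\]
So $\beta_j(m)$ is small for some $j\le d/2$. We claim that $\alpha_i(t)$ and $\beta_i(t)$ are small for all $i>j$ and all $t\le m$. Otherwise consider the first time $t$ at which this fails. If $\beta_i(t)$ is not small for some $i>j$, then $\mathcal B_{i,t}$ occurs through (i). If not, then $\beta_i(t)$ is small for every $i\ge j$, and some $\alpha_i(t)$ with $i>j$ is not small. Then $\mathcal B_{i,t}$ occurs through (ii). This proves the claim.

Finally, let $i\in\{N-1,N\}$. Consider the event that $\pi_i$ is in the list and that $\alpha_i(m),\alpha_{i+1}(m)$ are small. Its probability under $\mathbb Q_i$ is at most $3/J$. By Lemma~\ref{lem:change}, its true probability is at most $(3J^{-7/8})^{1/2}=o(1)$. Together with the claim, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $C_2$ be a large constant. We may assume $\epsilon^2\ge C_2\ln n/n$. Indeed, at this value the asserted bound is already of order $n^2$, and decreasing $\epsilon$ only makes the problem harder.

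Put $d=\lfloor(n-1)/4\rfloor$ and $\lambda=96\epsilon/\zeta$, with $\epsilon_0$ small enough that $\lambda\le1/32$. Let $J$ be the largest integer that satisfies $(J+2)^{3\ell}\le\eta$ and the upper bound in~\eqref{eq:J}. Our assumptions give $J\ge d^{20}$ and $\ln J\ge c\min\{\ln\eta,\epsilon^2n\}$.

Take $K=K_0/4$ with the map $Z\mapsto F(4Z)/24$, and pad with zero coordinates. Neither $K$ nor the constant term $q$ depends on $H$. On $\mathcal E$ the instance is normalized, and its gaps are those of $(K_0,F)$ divided by $96$. Its matrix is an affine function of $H$, so each measurement of it can be simulated by one measurement of $H$.

By Lemma~\ref{lem:decode}, a correct algorithm yields a list containing $\pi_{N-1}$ or $\pi_N$ with probability at least $2/3-o(1)$. By Lemma~\ref{lem:hidden}, the number of measurements must exceed
\[
\frac{hd}5=\frac{d\ln J}{2560\lambda^2}\ge c\,n\min\{n,\epsilon^{-2}\ln\eta\}.
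\]
This proves the theorem. Corollary~\ref{cor:main} follows from it and Theorem~\ref{thm:upper}, since a $k\times k$ matrix holds $k^2$ measurements and a product holds $n$. \qed

\section{Box Constraints}\label{sec:box}
The polytope $K_0$ stores a table of the values of $\Phi$, which a box cannot do. A box does, however, let an AVI apply nonlinear functions to each coordinate. We therefore encode the vertices of the path by sparse vectors, on which coordinatewise functions act almost as they do on basis vectors.

\subsection{A sparse encoding}
Let $\rho,\nu>0$ be small constants and $N=\lfloor\nu d\rfloor$. Let $b_0,\dots,b_N\in\{0,1\}^d$ have independent Bernoulli$(\rho)$ entries. Only $b_0$ is given to the algorithm. Put
\[
\iota=(\rho d)^{-1/2},\qquad c_i=\iota(b_i-\rho\one),\qquad B=[b_0,\dots,b_N],\qquad\Gamma=[c_0,\dots,c_N].
\]
Use the notation of Section~\ref{sec:path} with $\mathcal I=\{0,\dots,N\}$ and $\pi_j=j$. Define $H$ by~\eqref{eq:H} with $\lambda=1/5$, so that $H=G+\Gamma S\Gamma\t/5$.

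On $\Real^d$ we use the inner product $\ip XY_\rho=\iota^2X\t Y$ and its norm $\norm\cdot_\rho$. We call $\iota^2\norm X_1$ the \emph{mass} of $X$. Let $\mathcal S_A$ be the set of $X\in[0,A]^d$ of mass at most $A$. Let $\clip$ be the projection of $\Real$ onto $[0,1]$. For $\kappa\in(0,1)$ put $\sigma(t)=\clip(t-\kappa)$. Both functions act on vectors coordinatewise.

\begin{lemma}\label{lem:sparse}
Fix $A\ge1$ and $\kappa,\zeta\in(0,1)$. For every sufficiently small $\rho$ there is $\nu>0$ such that the following hold with probability tending to $1$ as $d\to\infty$.
\begin{enumerate}
\item[(a)] $\norm{\Gamma\t\Gamma-I}\le\zeta$, $\norm H\le4$, and $|\ip{b_i}{b_j}_\rho-1_{i=j}|\le2\rho$ for all $i,j$.
\item[(b)] For every $X\in\mathcal S_A$, with $a=\iota\Gamma\t X$,
\[
\norm{\sigma(5HX)-B\sigma(Sa)}_\rho\le\zeta,\qquad\norm{\sigma(5H\t X)-B\sigma(S\t a)}_\rho\le\zeta.
\]
\end{enumerate}
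\end{lemma}
\begin{proof}
Part (a) follows from Hoeffding's inequality and the singular value bounds, since $\Ebb\,\Gamma\t\Gamma=(1-\rho)I$. We prove the first inequality in (b); the second is proved in the same way.

Call $V$ \emph{$\beta$-flat} if $V=V_1+V_2$ with $\norm{V_1}_\infty\le\beta$ and $\norm{V_2}_\rho\le\beta$. For $\beta\le\kappa/2$, adding $V_1$ changes $\sigma(U)$ only at coordinates where $U\ge\kappa/2$. Hence
\begin{equation}\label{eq:flat}
\norm{\sigma(U+V)-\sigma(U)}_\rho\le\beta+2\beta\norm U_\rho/\kappa.
\end{equation}
We have $\norm{Sa}\le2A$. Write $Sa=a'+a''$, where $a'$ keeps the entries larger than $\beta_0\le\kappa$ in absolute value. Then
\[
5HX=\iota^{-1}\Gamma a'+\iota^{-1}\Gamma a''+5GX.
\]
We show that the last two terms are $\beta$-flat for any prescribed $\beta$, once $\beta_0,\rho,\nu$ are chosen small in that order.

By a union bound, all submatrices of $G$ with $\lceil\rho d\rceil$ rows and columns have norm at most $C\sqrt{\rho\ln(1/\rho)}$. The vector $X/A$ is a convex combination of $0/1$ vectors with at most $\lceil\rho d\rceil$ ones. So the $\lceil\rho d\rceil$ largest entries of $GX$ have $\rho$-norm at most $CA\sqrt{\rho\ln(1/\rho)}$. The same number bounds each remaining entry. Thus $5GX$ is $\beta$-flat for small $\rho$.

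Next fix $a''$ with $\norm{a''}\le2A$ and $\norm{a''}_\infty\le\beta_0$. Each entry of $\iota^{-1}\Gamma a''$ has fourth moment at most $4A^2\rho\beta_0^2+48A^4\rho^2$. Put $g(a'')=\norm{(|\iota^{-1}\Gamma a''|-\beta\one)_+}_\rho$. Since $(|t|-\beta)_+\le t^2/\beta$,
\[
\Ebb g(a'')^2\le(4A^2\beta_0^2+48A^4\rho)/\beta^2\le\beta^2/9
\]
for small $\beta_0,\rho$. As a function of the entries of $B$, the quantity $g(a'')$ is convex and $2A\iota$-Lipschitz. By Talagrand's inequality, it exceeds $2\beta/3$ with probability at most $2\exp(-c\rho\beta^2d/A^2)$. It is also $2$-Lipschitz in $a''$ when (a) holds. A union bound over a $\beta/6$-net of size $(CA/\beta)^{N+1}$ gives $g(a'')\le\beta$ for all such $a''$, provided $\nu$ is small.

Finally, $a'$ has at most $4A^2/\beta_0^2$ nonzero entries. So $\norm{\iota^{-1}\Gamma a'-Ba'}_\rho\le\sqrt\rho\,\norm{a'}_1$ tends to zero with $\rho$. The vectors $\sigma(Ba')$ and $B\sigma(a')=B\sigma(Sa)$ agree except where two of the relevant $b_j$ overlap. By (a), the mass of these overlaps also tends to zero with $\rho$. Now apply~\eqref{eq:flat} with $U=\iota^{-1}\Gamma a'$, which has $\norm U_\rho\le4A$.
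\end{proof}

Let $\Phi_\rho$ be given by the formulas~\eqref{eq:phi} on $\Real^d$, using $\ip\cdot\cdot_\rho$ and its norm, the mass in place of $\norm\cdot_1$, and $b_0$ in place of $e_0$. As before, it is Lipschitz on each $\rho$-norm ball, with a constant independent of $\rho$ and $d$. Define
\[
X^+=\sigma(5HX),\quad X^0=\sigma(5H\t X^+),\quad X^-=\sigma(5H\t X^0),\quad
\mathcal F(X)=\Phi_\rho(X^0,X^+,X^-).
\]
When $b_0$ has mass at most $2$, the vector $y$ in~\eqref{eq:phi} has entries at most $3$. Hence $\mathcal F(X)$ always lies in $[0,121]^d$ and has mass at most $2$.

\begin{lemma}\label{lem:boxfix}
There are absolute constants $\kappa,\rho,\nu,\delta_1>0$ such that the following holds with probability tending to $1$. If $\norm{X-\mathcal F(X)}_\rho\le\delta_1$, then $X\ne0$ and $\ip{c_i}X\ge\kappa\norm X/50$ for $i=N-1$ or $i=N$.
\end{lemma}
\begin{proof}
Fix a small $\kappa$ and use Lemma~\ref{lem:sparse} with $A=512/\kappa^2$. In this proof, $\approx$ denotes equality up to an error, in $\norm\cdot$ or $\norm\cdot_\rho$, that can be made arbitrarily small by choosing $\zeta,\rho,\nu,\delta_1$ in that order.

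Put $X'=\mathcal F(X)$. Then $X\approx X'\approx\mathcal F(X')$, and $\norm{X'}_\rho^2\le242$. So $a=\iota\Gamma\t X'$ has norm at most $16$. By part (a), $\iota\Gamma\t Bv\approx v$ for every $v$ of bounded norm and support size. Three applications of part (b) show that the triple to which $\Phi_\rho$ is applied in $\mathcal F(X')$ is $\approx(Ba^0,Ba^+,Ba^-)$, where
\[
a^+=\sigma(Sa),\qquad a^0=\sigma(S\t a^+),\qquad a^-=\sigma(S\t a^0).
\]
Each of these three vectors has norm at most $16$ and at most $256/\kappa^2$ nonzero entries. In particular $Ba^+,Ba^0\in\mathcal S_A$, as these applications require.

If $b_0$ and the boundedly many $b_j$ involved had disjoint supports and mass $1$, then $B$ would commute exactly with the formulas~\eqref{eq:phi}. By part (a), their overlaps and their errors in mass are $O(\rho)$. Hence
\[
X'\approx\mathcal F(X')\approx Bx,\qquad x:=\Phi(a^0,a^+,a^-).
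\]
The probability vector $x$ has support size bounded independently of $\kappa$, and $a\approx x$. On such a vector, $\sigma$ differs from the identity by $O(\kappa)$. Thus $(a^0,a^+,a^-)$ is within $C\kappa$ of $T(S\t Sx)$.

The matrix $S\t S$ only deletes coordinate $N$. So either $x(N)\ge\kappa$, or $\norm{x-f(x)}\le C\kappa$. In the second case Lemma~\ref{lem:path} applies, if $\kappa$ was chosen small enough. Either way, $x(i)\ge\kappa$ for some $i\in\{N-1,N\}$. Since $\iota\ip{c_i}X\approx x(i)$ and $\iota\norm X\le16$, the lemma follows.
\end{proof}

\subsection{What the products reveal}
Sparse vectors have heavier tails than the codebook of Lemma~\ref{lem:code}, so the earlier argument does not apply. Instead we use the fact that a product spreads its information about a hidden vector over all of its coordinates.

\begin{lemma}\label{lem:boxhidden}
Fix $\rho$ and $\nu$, and let $0<\theta\le\sqrt\rho$. There is $\nu'>0$ such that, if an algorithm makes at most $\nu'd$ products with $H$ and $H\t$ and outputs a unit vector $u$, then $|\ip u{c_{N-1}}|\le\theta$ and $|\ip u{c_N}|\le\theta$ with probability tending to $1$.
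\end{lemma}
\begin{proof}
Constants in this proof may depend on $\rho,\nu,\theta$. Fix the internal randomness. We may assume that the algorithm queries orthonormal vectors $u_1,\dots,u_k$, receives both $Hu_t$ and $H\t u_t$, and has its output in their span. We may also assume $k\le N-2$. Let $P_t$ project onto the span of $u_1,\dots,u_t$.

The new information in round $t$ consists of $(I-P_{t-1})Hu_t$ and $(I-P_t)H\t u_t$. These are orthonormal measurements, orthogonal to the earlier ones. They can therefore be simulated by projecting the observations
\[
y_t=\lambda\Gamma S\Gamma\t u_t+g_t,\qquad y_t'=\lambda\Gamma S\t\Gamma\t u_t+g_t',
\]
where $g_t,g_t'$ are fresh independent $N(0,I/d)$ vectors. We give the algorithm $y_t$ and $y_t'$.

We show that $\norm{P_tc_i}\le\theta$ whenever $i>t$. At a first failure, the following event occurs for some $i>t$, with the convention $c_{N+1}=0$:
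\[
\mathcal B_{i,t}:\qquad\norm{P_{t-1}c_j}\le\theta\ \text{ for }j=i-1,i,i+1,\qquad\norm{P_tc_i}>\theta.
\]
It suffices to prove $\mathbb P(\mathcal B_{i,t})\le e^{-cd}$. Condition on all $c_j$ with $j\ne i$. We may assume $\norm{c_{i\pm1}}\le2$, which fails with exponentially small probability. After subtracting known terms, the observations in round $r$ are
\[
\lambda\ip{c_{i-1}}{u_r}c_i+\lambda\mu_rc_{i+1}+g_r,\qquad
\lambda\ip{c_{i+1}}{u_r}c_i+\lambda\mu_rc_{i-1}+g_r',
\]
where $\mu_r=\ip{c_i}{u_r}$. On $\mathcal B_{i,t}$, the vector $\mu=(\mu_r)_{r<t}$ lies in the unit ball. Take a $\xi$-net of this ball with at most $(3/\xi)^k$ points. For a net point $\bar\mu$, let $\mathbb Q_{\bar\mu}$ be the experiment with each $\mu_r$ replaced by the constant $\bar\mu_r$. Applying Lemma~\ref{lem:change} to $\mathcal B_{i,t}\cap\{\norm{\mu-\bar\mu}\le\xi\}$ and summing over the net gives
\begin{equation}\label{eq:net}
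\mathbb P(\mathcal B_{i,t})\le(3/\xi)^k\,e^{4\lambda^2\xi^2d}\max_{\bar\mu}\mathbb Q_{\bar\mu}(\mathcal B_{i,t})^{1/2}.
\end{equation}

Under $\mathbb Q_{\bar\mu}$, each observation is, after subtracting known terms, a multiple of $c_i$ plus noise. The multiplier is determined by the past. On $\mathcal B_{i,t}$, the squares of the multipliers before round $t$ sum to at most $v^2:=2\lambda^2\theta^2$. Stop the experiment at round $t$, or earlier if this budget would be exceeded. Then add one observation to make the sum exactly $v^2$.

Weight the observations by their multipliers, add them, and divide by $v$. The result $Y$ is a sufficient statistic for $c_i$. It equals $vc_i+g$, where $g$ is $N(0,I/d)$ and independent of $c_i$. This holds because a sum of Gaussians with predictable coefficients and fixed total variance is Gaussian.

Given the observations, the coordinates of $c_i$ are therefore independent. Let $m$ be their conditional mean. For one coordinate, let $\Lambda$ be the likelihood ratio of bit $1$ to bit $0$. Under bit $0$ it has variance $e^{v^2/\rho}-1$. The posterior probability of bit $1$, minus $\rho$, equals
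\[
\frac{\rho(1-\rho)(\Lambda-1)}{1-\rho+\rho\Lambda},
\]
whose mean square is at most $\rho^2(e^{v^2/\rho}-1)$. Since $v^2\le\rho$, we get $\Ebb\norm m^2\le\rho(e^{v^2/\rho}-1)\le2v^2$. The coordinates of $m$ are independent and bounded by $\iota$. By Hoeffding's inequality, $\norm m^2\le3v^2<\theta^2/4$ except with probability $e^{-cd}$.

If the experiment reaches round $t$, the observations determine $P_t$. Hoeffding's inequality and a $1/2$-net of the unit sphere in its range give $\norm{P_t(c_i-m)}\le\theta/2$, except with conditional probability $5^ke^{-cd}$. Hence $\mathbb Q_{\bar\mu}(\mathcal B_{i,t})\le2\cdot5^ke^{-cd}$, with $c$ independent of $\xi$. In~\eqref{eq:net}, choose first $\xi$ and then $k/d$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:box}}
Fix the constants of Lemma~\ref{lem:boxfix}. It remains to express $\mathcal F$ by an AVI over a box.

Represent scalars by constant vectors. Then $\Phi_\rho$ is a composition of a bounded number of steps of two kinds. One kind is multiplication by the averaging matrix $\one\one\t/d$. The other applies a fixed Lipschitz function coordinatewise to some earlier vectors and $b_0$. All entries stay in an interval that does not depend on $d$. On a compact set, every continuous function is a uniform limit of linear combinations of functions $\clip(\text{affine})$~\cite{cyb}. The maps that produce $X^+,X^0,X^-$ already have this form.

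Thus there are an absolute constant $\ell$ and affine maps $A_0,\dots,A_\ell$ with values in $\Real^d$ and the following property. If $z_0\in[0,1]^d$ and
\[
z_j=\clip A_j(z_0,\dots,z_{j-1})\qquad(1\le j\le\ell),
\]
then $121\clip A_0(z_0,\dots,z_\ell)$ is within $\delta_1/2$ of $\mathcal F(121z_0)$ in $\rho$-norm. With probability tending to $1$, the linear parts of the $A_j$ have norm $O(1)$ and their constant parts have norm $O(\sqrt d)$. The matrix $H$ enters only through three blocks of the linear parts.

Consider the AVI on $[0,1]^{(\ell+1)d}$ with $F(z)=(z_j-A_j(z))_{j=0}^\ell$. Testing against the point $z'=\clip(z-F(z))$ gives
\[
\gap(z)\ge\ip{F(z)}{z-z'}\ge\norm{z-z'}^2=\sum_j\norm{z_j-\clip A_j(z)}^2.
\]
Errors grow by a bounded factor through the $\ell$ steps. So if $\gap(z)\le cd$ with $c$ small, then $X=121z_0$ satisfies $\norm{X-\mathcal F(X)}_\rho\le\delta_1$.

Take $d=\lfloor n/(\ell+1)\rfloor$, pad with coordinates on which the map is zero, scale the box by $n^{-1/2}$, and divide the map by $C\sqrt n$. This gives a normalized instance in which a gap of some absolute $\epsilon_0$ has the same consequence. A product with its matrix or the transpose costs at most three products with $H$ or $H\t$. By Lemma~\ref{lem:boxfix}, an $\epsilon_0$-solution yields a unit vector whose inner product with $c_{N-1}$ or $c_N$ is at least $\kappa/50$. Lemma~\ref{lem:boxhidden}, with $\theta=\min\{\sqrt\rho,\kappa/100\}$, shows that finding one requires $\Omega(d)=\Omega(n)$ products. \qed

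\section{Some remarks about the results}\label{sec:remarks}

\subsection{On the lower dimension}
The JL dimension $\epsilon^{-2}\ln\eta$ sought in~\cite{pk} is correct when only one side of $M$ is projected, by Corollary~\ref{cor:main}. The one-sided problem in the proof of Theorem~\ref{thm:upper} can even be written as an AVI in $2k$ variables, over the set $\{(R\t x,R\t Mx):x\in K\}$. That set depends on $nk$ measurements of $M$, so the information has only moved from the matrix into the constraints. Theorem~\ref{thm:main} counts measurements wherever they are used. It does not restrict reductions that read all of $M$ and process it nonlinearly.

\subsection{Construction of $\widetilde M$}
In our scaling, the reduced matrix of~\cite{pk} corresponds to $(k/n)R\t MR$, which shrinks the bilinear form of $M$ by a factor of about $k/n$. Removing this factor exposes a bias $(\tr M/k)I$, whose norm can be as large as $n/k$. This is why~\eqref{eq:mtilde} makes both changes. The recovery step needs no deterministic preimage, because the error bound is uniform over $K$.

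\subsection{Solving the lower-dimensional AVI}
As in~\cite{pk}, the set $\widetilde K$ is given as a linear image of $K$, and it may have many facets. Our results concern the information needed about $M$, and we make no claim about the running time of a solver on the reduced problem. We have not tried to optimize the constants in the lower bounds.

\section{Conclusions}\label{sec:concl}
For polytopes with at least polynomially many vertices, the matrix of an AVI can be linearly compressed to dimension $\Theta(\min\{n,\sqrt{n\ln\eta}/\epsilon\})$ and no further. A single Gaussian projection is as good as any adaptive scheme, up to a constant factor. Over a box, any method based on products with $M$ and $M\t$ needs, even for constant accuracy, a constant fraction of the products that would reveal the whole matrix. Two questions remain open: whether the box also needs $\Omega(n^2)$ general measurements, and which geometric parameter determines the complexity for each individual feasible region.

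\end{document}
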